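# A SHORT PROOF OF THE ITERATION BOUND FOR THE FIRST PHASE OF A ROBUST ANALYTIC CENTER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Dai and Xu compute the analytic center of $P=\{x\in R^n\mid Ax=b,\ x\ge0\}$, where $A\in R^{m\times n}$ and $b>0$, by a method whose first phase is an infeasible interior point algorithm. Their main theorem bounds the number of iterations of this phase by $O(N^2\ln(1/\varepsilon))$, where $N=n+m$. We give a short elementary proof, in which a telescoping sum replaces the estimation of individual Newton directions. For $\varepsilon\le1$ it yields the smaller bound $O(N\ln(N/\varepsilon))$, with a constant depending only on the line search parameters and the initial average duality gap. As in the original proof, the starting point lies in the wide neighborhood and every step, including a unit step, must pass the line search tests. An example shows that the theorem is false if unit steps are exempt. We also shorten the proof of the theorem behind their test for an empty or unbounded $P$.

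*Mathematics subject classification:* 65K05, 90C51.

*Key words:* Analytic center, Infeasible interior point algorithm, Wide neighborhood, Amortized analysis, Polynomial complexity.

## 1. Introduction

Analytic centers are basic objects in the theory of interior point methods for linear programming (LP), see, e.g., [5, 13]. If the set $P=\{x\in R^n\mid Ax=b,\ x\ge0\}$ is bounded and contains a positive point, its analytic center solves

$$
\min\ -\sum_{j=1}^n\ln x_j\quad\text{s.t.}\quad Ax=b,\ x>0. \tag{1.1}
$$

Wang, Dai and Xu [12] treat (1.1) for ill-conditioned and inexact data in two phases. An infeasible-interior-point (IIP) algorithm first looks for a well centered point of an auxiliary LP problem. The predictor-corrector algorithm of Mizuno, Todd and Ye [7] is then started from that point.

The properties of the second phase are quoted in [12] from the literature, and we do not discuss them. The two theorems proved in [12] concern the first phase. Theorem 3.1 there describes a perturbed path and underlies a test for emptiness or unboundedness of $P$. Theorem 3.2, the main result, is the iteration bound $O(N^2\ln(1/\varepsilon))$ with $N=n+m$. Its proof shows that every step has length at least of order $N^{-2}$, by means of auxiliary sequences, an optimal primal-dual pair, and projections onto scaled subspaces.

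Our proof needs none of these tools, because it bounds only the average step. Let $\nu$ be the current dual infeasibility and $\mu$ the average duality gap. We show that a step much shorter than $1/N$ must increase $\nu e^Tx/\mu$ by a fixed amount, while this quantity always lies between $0$ and $O(N)$. Summing over the iterations gives the theorem, with the better bound $O(N\ln(N/\varepsilon))$. Like the proof in [12], ours requires that the starting point and all accepted steps satisfy the line search conditions.

Section 2 recalls the auxiliary LP problem and records one identity. Section 3 derives both theorems from it. Section 4 shows that the line search conditions cannot be waived for unit steps, and Section 5 concludes. The bound of [12] for individual steps, which we do not need, is recovered in the appendix.

## 2. Reformulation

As in [12], we assume $b>0$. The matrix $A$ is arbitrary, and $e$ denotes a vector of ones. The auxiliary problem and its dual are

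$$
\min\ e^Ty\quad\text{s.t.}\quad Ax+y=b,\ \ x\ge0,\ y\ge0, \tag{2.1}
$$

$$
\max\ b^Tw\quad\text{s.t.}\quad A^Tw+r=0,\ \ w+s=e,\ \ r\ge0,\ s\ge0. \tag{2.2}
$$

We write $u=(x,y)$ and $q=(r,s)$, both in $R^N$, and $z=(x,y,w,r,s)$. Products and quotients of vectors are componentwise. Problem (2.1) has a positive feasible point, namely $x=h_0e$, $y=b-Ax$ for small $h_0>0$. A feasible point of (2.2) is called positive if $q>0$.

**Lemma 2.1.** *Suppose $A^Tw+r=\tau a$ and $w+s=e$, where $\tau\in R$ and $a\in R^n$. If $d=(d_x,d_y)$ satisfies $Ad_x+d_y=0$, then*

$$
q^Td=\tau a^Td_x+e^Td_y .
$$

*Proof.* The right side minus the left side equals $w^T(Ad_x+d_y)=0$. $\square$

In Theorem 3.1 we also use Gordan's theorem [1]: if $A^Tw<0$ has no solution, then $Ad=0$ for some $d\ge0$, $d\neq0$.

## 3. The Algorithm and Its Analysis

Kojima, Megiddo and Mizuno [4] proved global convergence of a primal-dual IIP algorithm. Zhang [14] and Mizuno [6] obtained iteration bounds quadratic in the dimension for wide neighborhoods. The shortest version of this analysis known to us is that of Wright [13, Chapter 6], on which later work builds [2, 3]. It compares each iterate with an optimal solution and then bounds the scaled primal and dual directions. The bounds linear in the dimension in [6, 9, 10] concern different algorithms, which stay in narrow neighborhoods.

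Several ingredients below come from this literature. Lemma 3.1 is a primal feasible version of a standard estimate [6, 13, 14]. Bounding the positive entries of the second order term by the arithmetic-geometric mean inequality goes back to [7]. Lemma 3.3 is the usual line search computation, as in [12, 13], and Gordan's theorem is also used in [12]. Estimating complexity by an integral along the central path is the theme of [8, 11]. We have not seen the telescoping inequality (3.13) elsewhere.

We begin with the perturbed path. Fix $a>0$ and $\mu>0$, and consider for $\tau\ge0$ the system

$$
Ax+y=b,\quad A^Tw+r=\tau a,\quad w+s=e,\quad uq=\mu e,\quad u,q>0, \tag{3.1}
$$

together with the function $F(\tau,u)=\tau a^Tx+e^Ty-\mu\sum_{i=1}^N\ln u_i$.

**Theorem 3.1** ([12, Theorem 3.1]). *For each $\tau>0$, system (3.1) has a unique solution $z(\tau)$. Put $p(\tau)=a^Tx(\tau)$ and $F^*(\tau)=F(\tau,u(\tau))$.*

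1. *The function $p$ is strictly decreasing, and $F^*$ is strictly increasing.*
2. *If (2.2) has a positive feasible point, then $P$ is empty or bounded, and (3.1) also has a unique solution for $\tau=0$. As $\tau\downarrow0$, we have $u(\tau)\to u(0)$, $p(\tau)\uparrow p(0)$ and $F^*(\tau)\downarrow F^*(0)$.*
3. *Otherwise $P$ is empty or unbounded, and $p(\tau)\uparrow+\infty$, $F^*(\tau)\downarrow-\infty$ as $\tau\downarrow0$.*

*Proof.* The two dual equations in (3.1) have a solution with slack $\hat q>0$ whenever $\tau>0$ (take $w=0$), and also for $\tau=0$ in case 2. For such $\tau$, Lemma 2.1 shows that on the set $\{u>0\mid Ax+y=b\}$ the function $F(\tau,\cdot)$ differs by a constant from $\sum_i(\hat q_iu_i-\mu\ln u_i)$. Each summand is strictly convex and tends to $+\infty$ at $0$ and at $+\infty$, so there is a unique minimizer. System (3.1) is its Lagrange condition, and $u$ determines $q$, $w$ and $\tau$.

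Take two such values $\tau>\tau'$, with solutions $z$ and $z'$. Apply Lemma 2.1 with $d=u-u'$ at both points and subtract. Since $q=\mu/u$ and $q'=\mu/u'$, this gives

$$
(\tau-\tau')\big(p(\tau')-p(\tau)\big)=\mu\sum_{i=1}^N\Big(\frac{u_i}{u_i'}+\frac{u_i'}{u_i}-2\Big). \tag{3.2}
$$

By minimality we also have

$$
F^*(\tau')\le F(\tau',u)=F^*(\tau)-(\tau-\tau')p(\tau). \tag{3.3}
$$

1. Since $u\ne u'$ and $p>0$, this follows from (3.2) and (3.3).

2. For $\tau'=0$, the left side of (3.2) is at most $\tau p(0)$. Hence every ratio $u_i(\tau)/u_i(0)$ tends to $1$, and the limits follow. On $P$ we have $r(0)^Tx=-b^Tw(0)$ with $r(0)>0$, so $P$ is empty or bounded.

3. No $w$ satisfies $A^Tw<0$, since a small multiple of it would give a positive feasible point of (2.2). Take $d$ from Gordan's theorem. It is a recession direction of $P$ if $P\neq\emptyset$. Lemma 2.1 applied to $(d,0)$, together with $a_jx_j(\tau)\le p(\tau)$, gives

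$$
\tau a^Td=\mu\sum_{j=1}^n\frac{d_j}{x_j(\tau)}\ge\frac{\mu\,a^Td}{p(\tau)} .
$$

Thus $p(\tau)\ge\mu/\tau$, and (3.3) yields $F^*(\tau/2)\le F^*(\tau)-\mu/2$. Both limits follow. $\square$

We turn to the algorithm. From now on, for a point $z$ we write

$$
v=uq,\qquad \mu=e^Tv/N,\qquad G=\|v-\mu e\|_2,\qquad p=e^Tx .
$$

The index $k$ refers to the $k$-th iterate. The target $t_k$ below is the product $\sigma_k\hat\mu$ of [12].

**Algorithm 3.1. The First Phase** ([12, Algorithm 3.2])

**Step 0.** Take $x^{(0)}=h_0e>0$ with $y^{(0)}=b-Ax^{(0)}>0$, and set $w^{(0)}=0$, $q^{(0)}=e$. Choose $\tau_0>\varepsilon>0$, $\beta>0$, $\theta\in(0,1)$, and $\gamma\in(0,1/3]$ with $v^{(0)}\ge\gamma\mu_0e$. Set $\bar\mu=\min\{0.1\mu_0,0.5\}$, $t_0=\mu_0$, $\nu_0=1$, $\eta=0.0005$ and $k=0$.

**Step 1.** If $\nu_k\le\varepsilon$ and $G_k\le\beta\mu_k$, stop.

**Step 2.** At $z=z^{(k)}$, solve

$$
A\Delta x+\Delta y=0,\quad A^T\Delta w+\Delta r=-\nu_ke,\quad \Delta w+\Delta s=0,\quad q\Delta u+u\Delta q=t_ke-v. \tag{3.4}
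$$

Let $\alpha_{\max}$ be the largest $\alpha\le1$ with $u+\alpha\Delta u\ge\eta u$ and $q+\alpha\Delta q\ge\eta q$.

**Step 3.** Let $\alpha_k$ be the first of $\alpha_{\max},\theta\alpha_{\max},\theta^2\alpha_{\max},\dots$ for which $z^{(k+1)}=z^{(k)}+\alpha_k\Delta z$ satisfies

$$
v^{(k+1)}\ge\gamma\mu_{k+1}e,\qquad \mu_{k+1}\ge\bar\mu,\qquad G_{k+1}\le(1-0.01\alpha_k)G_k\ \text{ if }G_k>\beta\mu_k. \tag{3.5}
$$

**Step 4.** Set $\nu_{k+1}=(1-\alpha_k)\nu_k$. If $\nu_k<\tau_0$, keep $t_{k+1}=t_k$. Otherwise reset the target: take $t_{k+1}=0.2\mu_{k+1}$ if $\nu_{k+1}\ge\tau_0$, $\mu_{k+1}>10\bar\mu$ and $\alpha_k>0.5$, and take $t_{k+1}=\max\{\mu_{k+1},2\bar\mu\}$ in all other cases. Increase $k$ by one and return to Step 1.

Our parameter ranges contain those of [12]. That paper also scales the rows of $(A,b)$ in advance, which does not affect our analysis. It has two further stopping tests, one on $b^Tw$ and one that monitors $p$ and $F$ over $M\ge3$ iterations. These tests can only shorten a run, so our bound holds whatever thresholds they use.

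We have made explicit two conditions that the proof in [12] uses but its listing does not enforce. The first is $v^{(0)}\ge\gamma\mu_0e$. The second is that (3.5) is tested also when $\alpha_{\max}=1$. Section 4 shows that the theorem fails without the second condition.

System (3.4) has a unique solution because $[A,I]$ has full row rank and $u,q>0$. By induction, every iterate satisfies

$$
Ax+y=b,\quad A^Tw+r=\nu e,\quad w+s=e,\quad v\ge\gamma\mu e,\quad \mu\ge\bar\mu,\quad t\ge2\bar\mu .
$$

Here and below we drop the index $k$, and mark the next iterate by $+$.

Let $g=\Delta u\,\Delta q$. Apply Lemma 2.1 with $a=e$ and $d=\Delta u$ at $z$, where $\tau=\nu$, and at $z+\Delta z$, where $\tau=0$. Subtracting gives

$$
e^Tg=-\nu e^T\Delta x. \tag{3.6}
$$

By (3.4), at the trial point $z+\alpha\Delta z$ we have

$$
v(\alpha)=(1-\alpha)v+\alpha te+\alpha^2g,\qquad \mu(\alpha)=(1-\alpha)\mu+\alpha t+\alpha^2e^Tg/N. \tag{3.7}
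$$

We use the following constants, which depend only on $\beta,\gamma,\theta$ and $\mu_0$:

$$
\kappa=1+\frac{\mu_0}{\bar\mu}\ge11,\qquad L=1000\kappa,\qquad U=\frac L\gamma,\qquad B=LU,\qquad c=\frac12\min\Big\{\frac1U,\beta\Big\}.
$$

**Lemma 3.1.** *At every iterate, the quantity $\Psi=\nu p/\mu$ satisfies $0\le\Psi\le\kappa N$.*

*Proof.* Lemma 2.1 with $d=u-u^{(0)}$ gives

$$
\nu p+e^Ty=q^Tu-q^Tu^{(0)}+\nu e^Tx^{(0)}+e^Ty^{(0)}\le N\mu+N\mu_0\le\kappa N\mu. \qquad\square
$$

The next lemma bounds $g$ and shows that $t$ and $\mu$ stay comparable. A comparison of this kind is stated in [12, (A.1)], but it needs an argument once the target is no longer reset.

**Lemma 3.2.** *At every iterate,*

$$
t/L\le\mu\le Ut, \tag{3.8}
$$

$$
\|g\|_1\le NUt+\nu e^T\Delta x, \tag{3.9}
$$

*and an accepted step of length $\alpha$ satisfies*

$$
\mu^+\le(1-\alpha)\mu+\alpha Ut. \tag{3.10}
$$

*Proof.* Assume (3.8) at the current iterate, so that $t/v_i\le U$ for all $i$. By (3.4),

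$$
4v_ig_i=4(q_i\Delta u_i)(u_i\Delta q_i)\le(t-v_i)^2\le t^2+v_i^2 .
$$

Hence the sum $S$ of the positive entries of $g$ is at most $N(Ut+\mu)/4\le NUt/2$. Now (3.9) follows from $\|g\|_1=2S-e^Tg$ and (3.6). Inequality (3.10) follows from $e^Tg\le S$, (3.7) and $U\ge2$.

It remains to prove (3.8) by induction. At the start and after each reset we have $\mu/5\le t\le2\mu$, which suffices. So let $t^+=t$. Then (3.10) gives $\mu^+\le Ut$. For the lower bound there are two cases.

If $\alpha\le1/2$, Lemma 3.1 gives $\alpha\nu e^T\Delta x\le\nu p^+\le2\nu^+p^+\le2\kappa N\mu^+$. By (3.6) and (3.7),

$$
(1+2\kappa\alpha)\mu^+\ge(1-\alpha)\mu+\alpha t\ge(1+2\kappa\alpha)\,t/L .
$$

If $\alpha>1/2$, then $u^+\ge\eta u$ and $q^+\ge\eta q$ give

$$
2v^+\ge\eta(qu^++uq^+)=\eta\big((2-\alpha)v+\alpha te\big)\ge\eta te/2,
$$

so $\mu^+\ge t/8000\ge t/L$. $\square$

**Lemma 3.3.** *The line search in Step 3 is finite, and its result $\alpha_k$ satisfies*

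$$
\alpha_k(\mu+\|g\|_1)\ge c_0\mu,\qquad\text{where } c_0=\theta c/2. \tag{3.11}
$$

*Proof.* Let $\bar\alpha=c\mu/(\mu+\|g\|_1)<1$ and $0\le\alpha\le\bar\alpha$. By (3.8), $\alpha\|g\|_1\le\frac12\min\{t,\beta\mu\}$. Hence (3.7) gives

$$
v(\alpha)\ge(1-\alpha)v+\tfrac12\alpha te,\qquad (1-\alpha)\mu+\tfrac12\alpha t\le\mu(\alpha)\le(1-\alpha)\mu+\tfrac32\alpha t .
$$

Since subtracting the mean does not increase the Euclidean norm, (3.7) also gives

$$
G(\alpha)\le(1-\alpha)G+\tfrac12\alpha\beta\mu .
$$

As $\gamma\le1/3$ and $t\ge2\bar\mu$, these inequalities imply all three tests in (3.5).

Moreover $v(\alpha)>0$ on $[0,\bar\alpha]$, so $u+\alpha\Delta u$ and $q+\alpha\Delta q$ stay positive there. At $\alpha=\bar\alpha/2$ they are therefore at least $u/2$ and $q/2$, whence $\alpha_{\max}\ge\bar\alpha/2$. Backtracking thus ends with $\alpha_k\ge\theta\bar\alpha/2$. $\square$

**Theorem 3.2.** *Let $b>0$ and $\varepsilon>0$, and write $\ln_+=\max\{\ln,0\}$. Algorithm 3.1 stops after at most*

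$$
CN\big(\ln N+\ln_+(1/\varepsilon)\big)
$$

*steps, where $C$ depends only on $\beta,\gamma,\theta$ and $\mu_0$. In particular, for $\varepsilon\le1/2$ the number of steps is $O((n+m)^2\ln(1/\varepsilon))$, as asserted in [12, Theorem 3.2].*

*Proof.* Suppose that steps $k=0,\dots,K-1$ are carried out. We bound $\sum_{k<K}\alpha_k$ from below and from above.

Consider one step, of length $\alpha$. Insert (3.9) into (3.11), and use $Ut\le B\mu$ and $\alpha e^T\Delta x=p^+-p$. After division by $\mu$ we obtain

$$
\Psi+c_0\le2BN\alpha+\nu p^+/\mu. \tag{3.12}
$$

By (3.10), $(1-\alpha)\nu p^+/\mu=\Psi^+\mu^+/\mu\le(1+B\alpha)\Psi^+$. Multiplying (3.12) by $1-\alpha$ and using Lemma 3.1, we get

$$
c_0\le\Psi^+-\Psi+\alpha\,(\Psi+c_0+2BN+B\Psi^+)\le\Psi^+-\Psi+2\kappa BN\alpha. \tag{3.13}
$$

The differences of $\Psi$ telescope, so

$$
c_0K\le\kappa N+2\kappa BN\sum_{k<K}\alpha_k. \tag{3.14}
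$$

For the upper bound, split the steps into an initial run with $\nu_k>\varepsilon$ and a final run with $\nu_k\le\varepsilon$. Either run may be empty. If $j$ is the last index of the initial run, then $\varepsilon<\nu_j\le\exp(-\sum_{k<j}\alpha_k)$. This run therefore has total step length at most $1+\ln_+(1/\varepsilon)$.

Let the final run be $i\le k\le j$. Along it the target equals $t_i$, because $\varepsilon<\tau_0$. Also $G_k>\beta\mu_k$, because the algorithm does not stop. By (3.5), (3.8) and $G_i\le\|v^{(i)}\|_1=N\mu_i$,

$$
\beta t_i/L<G_j\le NUt_i\exp\Big(-0.01\sum_{i\le k<j}\alpha_k\Big).
$$

This run therefore has total step length at most $1+100\ln_+(BN/\beta)$. Substituting both bounds into (3.14) gives

$$
K\le\frac{\kappa N}{c_0}\Big[1+2B\Big(2+\ln_+\frac1\varepsilon+100\ln_+\frac{BN}\beta\Big)\Big].
$$

Since $N\ge2$, the theorem follows. $\square$

## 4. A Numerical Example

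The listing in [12] accepts the unit step without testing (3.5) when $\alpha_{\max}=1$. We show that under this rule the algorithm need not terminate.

Let $m=1$, $n=100$, $A=e^T/200$, $b=3/2$ and $h_0=1$. Take $\varepsilon=10^{-6}$, $\tau_0=10^{-5}$, $M=3$, $\gamma=10^{-8}$ and $\beta=0.25$, as in the experiments of [12]. The row scaling leaves these data unchanged. We have $u^{(0)}=q^{(0)}=e$, $\mu_0=1$ and $\bar\mu=0.1$.

The first Newton direction is

$$
\Delta x_j=-\Delta r_j=\tfrac{400}{401},\qquad \Delta y=\Delta w=-\Delta s=-\tfrac{200}{401}.
$$

Hence $\alpha_{\max}=1$, and the untested unit step leads to

$$
x_j=\tfrac{801}{401},\quad r_j=\tfrac1{401},\quad y=\tfrac{201}{401},\quad s=\tfrac{601}{401},\quad \nu_1=0,\quad \mu_1=\tfrac{501}{40501}<0.013,\quad t_1=0.2 .
$$

None of the stopping tests of [12] applies here. Indeed $G_1\ge ys-\mu_1>0.7>\beta\mu_1$, we have $b^Tw<0$, and fewer than $M$ iterations have been made.

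The next direction has $\Delta r_j=\Delta s/200$ and $\Delta x_j=-2\Delta y$, where

$$
-2\Delta y+\tfrac{801}{200}\Delta s=\tfrac{401}5-\tfrac{801}{401},\qquad 601\Delta y+201\Delta s=\tfrac{401}5-\tfrac{201\cdot601}{401}.
$$

This gives $\Delta y<-5.9$, so $\alpha_{\max}<0.1$. By (3.6) and (3.7), every trial step has

$$
\mu(\alpha)=(1-\alpha)\mu_1+0.2\alpha<0.04<\bar\mu .
$$

Thus backtracking never ends, whatever the value of $\theta$. Algorithm 3.1 avoids this by rejecting the first unit step.

## 5. Conclusions

With the line search conditions imposed at the start and on every step, the first phase of the method of Wang, Dai and Xu stops within $O(N\ln(N/\varepsilon))$ iterations for $\varepsilon\le1$. The proof sums the inequality (3.13). It uses no optimal solution and does not distinguish between empty, bounded and unbounded $P$. We have not optimized the constants.

Primal feasibility is essential to the argument, since it turns the cross term (3.6) into the increment of one linear function. We therefore make no claim about IIP methods that start infeasible in both problems.

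## Appendix A. A Bound for Individual Steps

Lemma 3.1 of [12] states that each $\alpha_k$ is at least of order $N^{-2}$. This also follows from our estimates. Put $X=\|g\|_1/\mu$, and let $\rho=\Delta x_j/x_j$ be the largest of these ratios. By (3.4),

$$
\rho^2=\rho\,(t/v_j-1)-g_j/v_j .
$$

If $\rho\ge0$, the right side is at most $U\rho+X/\gamma$. Hence in all cases $\rho\le U+\sqrt{X/\gamma}$. Since $e^T\Delta x\le\rho p$, inequality (3.9) and Lemma 3.1 give

$$
X\le BN+\kappa N\big(U+\sqrt{X/\gamma}\big).
$$

Thus $X=O(N^2)$, and (3.11) gives $\alpha_k\ge c_0/(1+X)=\Omega(N^{-2})$.
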